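# Prize Collecting Steiner Forests by Shortcutting and Uniform Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prize collecting generalized Steiner forest problem we are given an undirected graph with nonnegative edge weights, and groups of vertices with nonnegative penalties. A forest pays for its edges and for every group that it fails to connect. Gutner proved that a local ratio algorithm approximates the cheapest forest within a factor of $3-\frac4n$, on graphs with $n\ge2$ vertices and with groups of any size.

We give a simpler proof of this theorem. The algorithm passes to the shortest path metric on the vertices that still belong to a group, lowers all distances by the same amount, lowers the penalties, and recurses. We compare its output with a collection of closed walks. A walk can skip a vertex at no extra cost, so Steiner vertices may be deleted in every round. The usual pruning of leaves and bound on their degrees are then replaced by counting the edges of a forest.

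A small change recovers the factor $2-\frac1{n-1}$ of Goemans and Williamson for the rooted prize collecting Steiner tree problem.

**Keywords:** Approximation algorithms, prize collecting Steiner forest, local ratio, shortcutting.

## 1 Introduction

Primal-dual and local ratio algorithms for Steiner forests distinguish between active vertices, which still have a demand, and inactive ones. Most of their analysis goes into controlling how a solution uses the inactive vertices. This paper shows that these vertices can simply be deleted, provided that the right lower bound is used.

An instance $I=(G,T,w,p)$ of the prize collecting generalized Steiner forest (PCGSF) problem consists of an undirected graph $G=(V,E)$, a list $T=(T_1,\dots,T_k)$ of *groups* $T_i\subseteq V$ with $|T_i|\ge2$, edge weights $w(e)\ge0$, and penalties $p(T_i)\ge0$. Two groups of the list may have the same vertices, and each then keeps its own penalty. A set $F\subseteq E$ *connects* a group if the group lies in one component of $(V,F)$. We put

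$$\mathrm{cost}_I(F)=w(F)+\sum_{i:\ F\text{ does not connect }T_i}p(T_i),$$

and write $\mathrm{OPT}(I)$ for the least cost of a forest.

**Previous Results.** Agrawal, Klein, and Ravi [1] gave a 2-approximation for the problem without penalties. Goemans and Williamson [7] recast it as a growth phase followed by pruning, analyzed through the average degree of the active components. They also obtained a $(2-\frac1{n-1})$-approximation for the prize collecting Steiner tree problem. Bar-Yehuda [4] treated Steiner forests by the local ratio technique.

For groups of size two, Hajiaghayi and Jain [10] gave a primal-dual $(3-\frac2n)$-approximation and an LP rounding 2.54-approximation. Sharma, Swamy, and Williamson [12] obtained the factors 3 and 2.54 in a submodular model that contains the PCGSF problem. Ahmadi et al. later reached the factor 2, first for pairs [2] and then in the submodular model [3]. Their algorithms repeatedly call a primal-dual 3-approximation that uses pruning, together with maximum flows or submodular minimization.

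The closest work is that of Gutner [9], who proved the bound $3-\frac4n$ for the PCGSF problem. His proof is the simplest earlier one that we know. It lowers each edge weight in proportion to the number of active endpoints and prunes inactive leaves after each recursive call. A separate induction bounds the weight of the resulting minimal solutions.

**Our Results.** We prove Gutner's theorem with the same ratio, for arbitrary groups, by a polynomial time local ratio algorithm. In our subtraction step every vertex is active and every edge loses the same amount. Hence we need no minimal solutions, no pruning of leaves, and no lemma on degrees. The only fact about forests in this step is that a forest on $m$ vertices is either a spanning tree or has at most $m-2$ edges.

The difficulty with deleting inactive vertices is that the optimum may grow. Take a star with unit weights whose $m$ leaves form a group of large penalty. Passing to the metric on the leaves raises the optimum from $m$ to $2m-2$, a loss that cannot be afforded in every round. In contrast, half the length of a shortest closed walk through the leaves is $m$ both before and after. We therefore double the optimal forest once, and carry closed walks through the whole induction.

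The ingredients are known. Doubling and shortcutting is the classical analysis of the spanning tree heuristic for Steiner trees [11], and covering groups by cycles is studied as the Steiner multicycle problem [6]. Comparing with a relaxed solution inside a local ratio induction is familiar from fractional local ratio [5]. The greedy algorithm of Gupta and Kumar [8] also recomputes distances between active terminals, but it subtracts nothing and its analysis keeps Steiner vertices. Our subtraction step is Gutner's step in the case where all vertices are active. The assignment of vertices to groups and the two cases that give $3m-4$ are his. What we add is the use of closed walks to make this easy case the only one that occurs.

## 2 The Prize Collecting Generalized Steiner Forest Problem

We begin with the lower bound and the two operations of the algorithm.

**Definition 1.** A *tour system* is a finite collection of closed walks in $G$, not necessarily disjoint. It *serves* a group if one of its walks visits every vertex of the group. Its *value* is half the total length of its walks, with edges counted as often as they are traversed, plus the penalties of the groups that it does not serve. Let $\tau(I)$ be the infimum of these values.

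Walking around each tree of an optimal forest traverses each of its edges twice and serves each group that it connects. Therefore

$$0\le\tau(I)\le \mathrm{OPT}(I).$$

**Definition 2.** Let $d$ be the shortest path distance in $I$. Choose one vertex from each class of vertices at mutual distance zero, and let $r(v)$ be the chosen vertex in the class of $v$. The *core* of $I$ is the following instance $J$.

- Its groups are the sets $r(T_i)$ with $|r(T_i)|\ge2$ and $p(T_i)>0$. The penalty of $r(T_i)$ is $p(T_i)$.
- Its vertex set $U$ is the union of these groups. Distinct $u,v\in U$ with $d(u,v)<\infty$ are joined by an edge of weight $d(u,v)$.

To *lift* a set $F$ of edges of $J$, take the zero weight edges of $G$ together with a shortest $u$–$v$ path for each $uv\in F$, and return a spanning forest of their union.

**Definition 3.** Let $J$ be a core with at least one group. For each vertex $v$ of $J$ choose a group $t(v)$ containing $v$. The *reduced instance* $J^-$ is obtained by subtracting $2\epsilon$ from every edge weight and, for each vertex $v$, subtracting $\epsilon$ from the penalty of $t(v)$. Here $\epsilon$ is the largest number that leaves all weights and penalties nonnegative.

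The first lemma says that nothing is lost by passing to the core.

**Lemma 1.** *Let $J$ be the core of $I$. Then*

*(a) $\tau(J)\le\tau(I)$;*

*(b) the lift of any edge set $F$ of $J$ costs at most $\mathrm{cost}_J(F)$ in $I$.*

*Proof.* (a) In each walk of a tour system of $I$, replace every vertex $v$ by $r(v)$. Then skip the vertices outside $U$ and any immediate repetitions, and discard the walk if fewer than two vertices remain. This gives closed walks of $J$, which are no longer than before by the triangle inequality. If $T_i$ was served and $r(T_i)$ is a group of $J$, then $r(T_i)$ is served. So the value does not increase.

(b) The lift weighs no more than $F$ does in $J$. It joins every vertex $v$ to $r(v)$, and it joins the ends of every edge of $F$. Hence it connects $T_i$ whenever $r(T_i)$ is a single vertex or a group connected by $F$. Every other group has a penalty that is zero or is also paid by $F$. ∎

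The second lemma is the source of the approximation ratio.

**Lemma 2.** *Let $J$ be a core with at least one group, and let $m\ge2$ be its number of vertices. Then*

*(a) $\tau(J^-)+m\epsilon\le\tau(J)$;*

*(b) $\mathrm{cost}_J(F)\le \mathrm{cost}_{J^-}(F)+(3m-4)\epsilon$ for every forest $F$ of $J$.*

*Proof.* (a) In passing from $J$ to $J^-$, the value of a tour system drops by $\epsilon$ for each step of a walk, and by $\epsilon$ for each vertex $v$ whose group $t(v)$ is not served. If $t(v)$ is served, then some walk visits both $v$ and another vertex, so some step starts at $v$. Thus each of the $m$ vertices accounts for its own drop of $\epsilon$.

(b) The cost of $F$ drops by $2\epsilon$ for each of its edges, and by $\epsilon$ for each vertex $v$ whose group $t(v)$ is not connected. If $F$ is a spanning tree, it connects all groups, and the drop is $2(m-1)\epsilon\le(3m-4)\epsilon$. Otherwise $F$ has at most $m-2$ edges, and the drop is at most $2(m-2)\epsilon+m\epsilon=(3m-4)\epsilon$. ∎

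The algorithm alternates the two operations.

> **Algorithm 1.** $\mathrm{Forest}(I)$
>
> **Input:** An instance $I$ of the PCGSF problem
>
> **Output:** A forest in the graph of $I$
>
> 1. $J\leftarrow$ the core of $I$
> 2. **if** $J$ has no groups **then** $F\leftarrow\emptyset$ **else** $F\leftarrow \mathrm{Forest}(J^-)$
> 3. **return** the lift of $F$ from $J$ to $I$

**Theorem 1.** *On every PCGSF instance $I$ with $n\ge2$ vertices, the local ratio algorithm $\mathrm{Forest}$ runs in polynomial time and returns a forest of cost at most $(3-\frac4n)\,\tau(I)\le(3-\frac4n)\,\mathrm{OPT}(I)$.*

*Proof.* Neither operation adds vertices or groups. By the choice of $\epsilon$, the instance $J^-$ has a zero weight or a zero penalty, so its core has fewer vertices or fewer groups than $J$. Hence there are at most $n+k$ recursive calls. Each takes polynomially many operations, mainly to compute shortest paths. For rational input the numbers have polynomial length: a call multiplies their common denominator by at most $n$, penalties never grow, and no weight exceeds the total input weight.

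Let $\rho=3-\frac4n$, so that $3m-4\le\rho m$ for all $m\le n$. We prove by induction on the depth of the recursion that, on any instance $I$ with at most $n$ vertices, the output costs at most $\rho\,\tau(I)$. By Lemma 1 it suffices to show that $\mathrm{cost}_J(F)\le\rho\,\tau(J)$. If $J$ has no groups, then $\mathrm{cost}_J(F)=0$. Otherwise Lemma 2(b), the induction hypothesis, and Lemma 2(a) give

$$\mathrm{cost}_J(F)\ \le\ \mathrm{cost}_{J^-}(F)+(3m-4)\epsilon\ \le\ \rho\,\tau(J^-)+\rho\, m\epsilon\ \le\ \rho\,\tau(J).\qquad∎$$

## 3 The Prize Collecting Steiner Tree Problem

In the prize collecting Steiner tree (PCST) problem every group is a pair containing a fixed root $s$, and a solution is a tree containing $s$. We make three changes to Algorithm 1.

- In forming the core, choose $r(s)=s$. All groups then remain pairs containing $s$.
- In forming $J^-$, the root chooses no group, and each edge at the root loses $\epsilon$ instead of $2\epsilon$.
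- Return only the tree of the lift that contains $s$.

The other trees of the lift connect no group, so Lemma 1 still holds. Lemma 2 takes the following form.

**Lemma 3.** *Let $J$ be the core of a PCST instance, with $q\ge1$ vertices other than $s$, and form $J^-$ as above. Then $\tau(J^-)+q\epsilon\le\tau(J)$, and every tree $F$ of $J$ containing $s$ satisfies $\mathrm{cost}_J(F)\le\mathrm{cost}_{J^-}(F)+(2q-1)\epsilon$.*

*Proof.* Each edge loses $\epsilon$ for each endpoint other than $s$. Fix a tour system and a vertex $v\ne s$. Either $t(v)$ is not served, or some walk enters and leaves $v$. In both cases $v$ accounts for a drop of at least $\epsilon$ in the value.

Suppose that $F$ has $j$ edges. It misses $q-j$ vertices, so its penalties drop by $(q-j)\epsilon$. If $j=0$, the whole drop is $q\epsilon\le(2q-1)\epsilon$. If $j\ge1$, some edge of $F$ meets $s$, and the whole drop is at most $(2j-1+q-j)\epsilon\le(2q-1)\epsilon$. ∎

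**Theorem 2.** *On PCST instances with $n\ge2$ vertices, the modified algorithm is a polynomial time $(2-\frac1{n-1})$-approximation.*

*Proof.* Put $\rho=2-\frac1{n-1}$. Since $q\le n-1$, we have $2q-1\le\rho q$. The proof of Theorem 1 now applies with Lemma 3 in place of Lemma 2. ∎

## 4 Concluding Remarks

- Suppose that all penalties are infinite and that every group lies in a component of $G$. Then Algorithm 1 connects all groups, and the term $3m-4$ in Lemma 2(b) becomes $2m-2$ for the forests it produces. This recovers the factor $2-\frac2n$ for Steiner forests [1,4,7].
- Our guarantees are relative to $\tau$, and hence to the optimum. Gutner [9] also remarks that his algorithm achieves its ratio against the natural LP relaxation. That remark is separate from the theorem proved here, and we make no claim about the LP.
- It would be interesting to know whether closed walks can also shorten the proofs of the factor 2 in [2,3].
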